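\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}
\title{Coded Caching for Two-dimensional Ultra-Dense Networks: Smaller Loads and the Asymptotically Optimal Load for Large Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $(K_1,K_2,U,r,M,N)$ two-dimensional (2D) caching-aided ultra-dense network (UDN) of Cheng, Xu, Zhang and Wu. The cache nodes form a cyclic $K_1\times K_2$ grid, and a user reads the one to four nodes within distance $r$, where $\frac{\sqrt2}{2}\le r\le1$. As in their work, there is one user per access set and $N\ge U$. Their schemes have a stated gap of $48$ on large grids. We first keep their uncoded placement and strictly reduce the load at every integer $t=K_1K_2M/N$ from $1$ to $K_1K_2-3$. We then allow coded placement and align interference by formal differentiation. The resulting load is within a factor of $6$ of the optimum over all schemes for all parameters, and within $3+o(1)$ when $M/N$ is fixed and both sides of the grid grow. In this limit the optimal load is exactly $N/M-1$ if $r<1$ and $M/N\ge1/2$, and exactly $\max\{N/(2M)-1,0\}$ if $r=1$ and $M/N\ge3/7$. In the same limit with $r<1$, uncoded placement attains $N/M-1$ if and only if $M/N\ge1-p_c$, where $p_c\approx0.1193$ is the threshold of the Lov\'asz local lemma on the square lattice.
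\end{abstract}

\section{Introduction}
Caching moves traffic from busy hours to idle hours, and coding makes one transmission useful to many users at once. In the shared-link system of Maddah-Ali and Niesen (MN) \cite{MN}, a server holds $N$ files and each of $K$ users has a cache of $M$ files. The MN scheme has transmission load $(K-t)/(t+1)$ when $t=KM/N$ is an integer. For $N\ge K$ this is optimal under uncoded placement \cite{WTP,YMA}. Yu, Maddah-Ali and Avestimehr \cite{YMA2} showed that it is then within a factor of $2.00884$ of the unrestricted optimum, and exactly optimal when $M/N\ge1/2$ and $N$ is large.

In an ultra-dense network (UDN) the caches are located at access points, and a user may reach several of them. This multi-access problem has been studied on a ring \cite{HKD}, for the combinatorial topology \cite{MKR,BE}, and on a grid with square access windows \cite{ZWCC}. Coded placement for it was considered in \cite{NR}. More recently, Yang et al.\ \cite{YWC} gave graph coloring algorithms for arbitrary topologies under the MN placement, and Wan et al.\ \cite{WWCC} found the optimal delivery for the cyclically separated placement on a ring by a determinant-based alignment.

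Cheng, Xu, Zhang and Wu \cite{CXZW} introduced the two-dimensional (2D) caching-aided UDN, in which the number of nodes that a user reaches depends on its location. Their Scheme A repeats the MN delivery for each of up to eight sub-types of users. Their Scheme B \cite[Theorem 2]{CXZW} compresses these signals with a maximum distance separable (MDS) code. They state a gap of at most $48$, obtained for large grids by comparison with a shared-link system having unequal caches. We know of no later result specific to this model.

In this paper we improve both the load and the optimality guarantee. We work under the assumptions of \cite{CXZW}, recalled in Section \ref{sec-system}, except that coded placement is allowed where stated. Put $K=K_1K_2$, $\mu=M/N$ and $t=K\mu$. Our results are the following.
\begin{itemize}
\item Scheme C has the same uncoded placement as Scheme B and a strictly smaller load for every integer $1\le t\le K-3$ (Theorem \ref{th-C}).
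\item Scheme D uses coded placement (Theorem \ref{th-D}). Schemes C and D together are within a factor of $6$ of the optimal load for all parameters, and within $3+o(1)$ for fixed $\mu$ as $K_1,K_2\to\infty$ (Theorem \ref{th-gap}). The optimum here is taken over all schemes for the UDN itself.
\item Scheme E, also with coded placement, is optimal within a factor of $1+2K^{-1/2}$ when $r<1$ and $\mu\ge1/2$, and when $r=1$ and $\mu\ge3/7$ (Theorem \ref{th-E}). For example, if $\frac{\sqrt2}{2}<r<1$ and $\mu=1/2$, the optimal load tends to $1$, while that of Scheme B tends to about $3.80$.
\item For $r<1$, fixed $\mu$ and $K_1,K_2\to\infty$, uncoded placement attains the load $(1-\mu)/\mu$ exactly when $\mu\ge1-p_c\approx0.8807$ (Theorem \ref{th-uncoded}). So coded placement is strictly better for $1/2\le\mu<1-p_c$, however large the library is.
\end{itemize}

Section \ref{sec-system} describes the system and the known results that we use. Section \ref{sec-C} presents Scheme C, and Section \ref{sec-DE} presents Schemes D and E. Section \ref{sec-perf} analyzes their performance, and Section \ref{sec-conclusion} concludes. The longer proofs are in the appendices.

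We write $[a:b]=\{a,\ldots,b\}$ and $(x)^+=\max\{x,0\}$, and $\binom ab=0$ for $b>a$. The set $\mc A\cup\{x\}$ is abbreviated to $\mc A+x$. Entropies and sizes are measured in files.

\section{The 2D caching-aided UDN system and known results}
\label{sec-system}
\subsection{System Model}
A server holds $N$ independent uniform files $W_1,\ldots,W_N$ of equal size. The cache nodes are indexed by $\mc K=\mathbb Z_{K_1}\times\mathbb Z_{K_2}$, where $K_1,K_2\ge3$, and each stores at most $M$ files. A user is identified with the set $u\subseteq\mc K$ of nodes that it reads. The four types of users in \cite{CXZW} are the single nodes, the pairs of horizontally or vertically adjacent nodes, the three-element subsets of $2\times2$ squares, and the $2\times2$ squares. There is one user for each access set that occurs, and the number of users of size $\ell$ is $n_\ell K$, where
\begin{equation*}
(n_1,n_2,n_3,n_4)=\begin{cases}(1,2,0,0),& r=\frac{\sqrt2}{2},\\ (1,2,4,1),&\frac{\sqrt2}{2}<r<1,\\ (0,2,4,1),& r=1.\end{cases}
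\end{equation*}
Thus the users are the translates of $n=\sum_\ell n_\ell$ shapes, and $U=nK$. We always assume $N\ge U$. A scheme has two phases.
\begin{itemize}
\item Placement phase: Before the demands are known, each node stores a function of the library. The placement is \emph{uncoded} if each node stores a subset of the packets.
\item Delivery phase: Each user $u$ requests a file $W_{d_u}$. The server broadcasts a function $X$ of the library, of size at most $R$. Each user recovers its file without error from $X$ and the nodes in $u$.
\end{itemize}
Files may be arbitrarily long. The optimal load $R^*$ is the lower boundary of the closure of the set of achievable pairs $(M,R)$, and $R^*_{\rm u}\ge R^*$ is defined in the same way for uncoded placement. Both are convex in $\mu$ by memory sharing.

\subsection{Known Results}
In the MN placement, a file $W_i$ consists of packets $W_{i,\mc T}$ indexed by the $t$-subsets $\mc T$ of $\mc K$, and node $c$ stores those with $c\in\mc T$. With this placement Scheme A has load $n(K-t)/(t+1)$, and Scheme B has load\footnote{This is the value derived in \cite[Section IV]{CXZW}. For $r>\frac{\sqrt2}{2}$, the formula displayed in Theorem 2 there has one more term $\binom{K-3}{t}$ in its numerator. We compare with the smaller value.}
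\begin{equation}\label{eq-RB}
R_{\rm B}=\sum_{\ell=1}^4n_\ell\frac{\binom K{t+1}-h_\ell}{\binom Kt},\qquad h_\ell=\sum_{i=1}^{\ell}\left[\binom{K-i}t-\binom{K-i-\ell+1}t\right].
\end{equation}
We use the following converse, which holds for arbitrary placement.

\begin{lemma}[{\cite[Theorem 4]{YMA2}}]\label{lem-YMA}\rm
Consider a shared-link system with $J\le N$ users, each with a cache of $\nu N$ files. Let $j\in[1:J-1]$, $\alpha=\lfloor\frac{N-1}{J-j}\rfloor$ and $\beta=N-\alpha(J-j)$. If $2\beta\le\alpha(2j+1-J)$, then the load is at least
$\frac{2J-j+1}{j+1}-\frac{J(J+1)}{j(j+1)}\nu$.
\end{lemma}

\section{Scheme C for the 2D caching-aided UDN system}
\label{sec-C}
The MN signals for $K$ users can be viewed as the coordinates of a vector in the exterior power $\bigwedge^{t+1}\F^K$. In this section we show that a space of dimension $K-\ell+1$ can replace $\F^K$ when the users have size $\ell$.

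\subsection{The Classes of Users}
\begin{lemma}\label{lem-class}\rm
The users can be partitioned into $n$ classes, each consisting of $K$ users of a common size $\ell$, with the following property. Over a suitable finite field $\F$, each class $\mc G$ has a matrix $\mb A\in\F^{\mc G\times\mc K}$ such that
\begin{itemize}
\item[(a)] $\mb A_{u,c}=0$ whenever $c\notin u$, and $\mb A$ has rank $K-\ell+1$;
\item[(b)] for every $u\in\mc G$, the columns indexed by $c\notin u$ are linearly independent;
\item[(c)] for every $c\in\mc K$, the rows indexed by $u\not\ni c$ are linearly independent.
\end{itemize}
\end{lemma}
The proof is in Appendix \ref{app-class}.

\subsection{The Coded Caching Scheme}
Let $t\in[1:K]$. We serve the classes separately. Fix a class $\mc G$, let $\mb f_c\in\F^{\mc G}$ be column $c$ of its matrix, and let $\mc C$ be the column space. Put $\mb f_{\mc T}=\bigwedge_{c\in\mc T}\mb f_c$, with the factors in a fixed order.
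\begin{itemize}
\item \textbf{The placement phase:} Use the MN placement, with packets over $\F$.
\item \textbf{The delivery phase:} Let $v\in\mc G$ and let $\mc T$ be a $t$-set disjoint from $v$. Since $\mc T\ne\emptyset$, the rows of the users disjoint from $\mc T$ are independent by (c). So some $\mb g_{v,\mc T}\in\mc C$ has entry $1$ at $v$ and entry $0$ at every other user disjoint from $\mc T$. The server sends the $\binom{K-\ell+1}{t+1}$ coordinates of
\[
X=\sum_{v\in\mc G}\ \sum_{\mc T:\,\mc T\cap v=\emptyset}W_{d_v,\mc T}\;\mb g_{v,\mc T}\wedge\mb f_{\mc T}\ \in\ {\textstyle\bigwedge^{t+1}}\mc C .
\]
\end{itemize}
User $u\in\mc G$ subtracts the terms with $\mc T\cap u\ne\emptyset$, which it knows. To the remainder it applies the contraction
\[
\mb x_0\wedge\cdots\wedge\mb x_t\longmapsto\sum_{i=0}^t(-1)^i\,\mb x_i(u)\bigwedge_{j\ne i}\mb x_j .
\]
In every remaining term, $\mb f_c(u)=0$ for all $c\in\mc T$ by (a), and $\mb g_{v,\mc T}(u)$ is $1$ if $v=u$ and $0$ otherwise. The result is therefore $\sum_{\mc T\cap u=\emptyset}W_{d_u,\mc T}\,\mb f_{\mc T}$. These vectors $\mb f_{\mc T}$ are independent by (b), so $u$ recovers all its missing packets. This proves the first part of the next theorem. The second part follows from \eqref{eq-RB} and the identity $\binom K{t+1}-\sum_{i=1}^{\ell-1}\binom{K-i}t=\binom{K-\ell+1}{t+1}$.

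\begin{theorem}[Scheme C]\label{th-C}\rm
For every $t\in[1:K]$, the MN placement achieves the load
\[
R_{\rm C}=\sum_{\ell=1}^4n_\ell\frac{\binom{K-\ell+1}{t+1}}{\binom Kt}.
\]
Moreover $R_{\rm B}-R_{\rm C}=\sum_{\ell=2}^4n_\ell\sum_{i=\ell+1}^{2\ell-1}\binom{K-i}t\big/\binom Kt$, which is positive for $t\le K-3$.
\end{theorem}

\begin{example}\rm
Let $K_1=K_2=3$, $t=2$ and $\frac{\sqrt2}{2}<r<1$, as in the example of \cite{CXZW}. A file has $36$ packets. Schemes A and B send $672$ and $460$ packets, while Scheme C sends $84+2\cdot56+4\cdot35+20=356$.
\end{example}

\begin{remark}\rm
The closest construction is the determinant-based delivery of \cite{WWCC} for a ring. For $t=1$ and $\ell=2$, our load for one class equals theirs. One can also serve all users of size $\ell$ with $\binom K{t+\ell}$ packets by the scheme of \cite{MKR}, and take the better option for each $\ell$. For fixed $\mu$ and large $K$ this helps only if $\mu\ge1/2$, where Scheme E below is asymptotically optimal.
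\end{remark}

\section{Improved schemes with coded placement}
\label{sec-DE}
\subsection{Research Motivation}
Under the MN placement, the nodes read by one user store some packets in common. Storing random linear combinations removes this overlap, but it destroys most of the multicast gain \cite{MNd}. We keep both advantages by coding over a ring with many derivations.

For a finite field $\F$ of characteristic $p_0$, let
\[
\mc O=\F[z_1,z_2,\ldots]/(z_1^{p_0},z_2^{p_0},\ldots),
\]
with finitely many variables. This is a finite local ring. Hence a matrix over $\mc O$ defines a surjective (or bijective) map if its constant term does so over $\F$. The partial derivatives are well defined on $\mc O$, and every $\mc O$-linear combination $D$ of them satisfies $D(xy)=D(x)y+xD(y)$. We apply $D$ to vectors entrywise.

\begin{example}\rm
Let $\mu=1/2$ and $r<1$. Take one variable $z_c$ per node and distinct constants $\gamma_c\in\F$. Write each file as $(W',W'')\in\mc O^2$, and let node $c$ store $W'+(\gamma_c+z_c)W''$. Any two nodes determine the library, so only the users of size one need the server. It sends one file's worth of data, $(X',X'')=\sum_{c'}\partial W_{d_{c'}}/\partial z_{c'}$. The user at node $c$ computes
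\[
\sum_{c'}\frac{\partial}{\partial z_{c'}}\left(W'_{d_{c'}}+(\gamma_c+z_c)W''_{d_{c'}}\right)-\left(X'+(\gamma_c+z_c)X''\right)=W''_{d_c},
\]
and then obtains $W'_{d_c}$ from its node.
\end{example}

Operators that preserve the contents of all nodes but one also underlie the optimal repair of MDS storage codes \cite{CJMRS,TYB}, and our schemes follow that principle.

\subsection{Scheme D}
Let $\mu=1/q$ with $q\in[1:K]$. Choose vectors $\bar{\mb a}_c\in\F^q$, $c\in\mc K$, any $q$ of which are independent. With $qK$ variables, put $\mb a_c=\bar{\mb a}_c+(z_{c,1},\ldots,z_{c,q})$.

\textbf{The placement phase:} Each file is a vector $W\in\mc O^q$, and node $c$ stores $\mb a_c\cdot W$ for every file. Thus user $u$ knows $\mb b\cdot W$ for every $\mb b$ in the $\mc O$-span $\mc S_u$ of $\{\mb a_c:c\in u\}$. If $|u|\ge q$, it knows the library.

\textbf{The delivery phase:} Let $|u|=\ell<q$. Form the $\ell\times(\ell-1)$ matrix of the first $\ell-1$ coordinates of the vectors $\mb a_c$, $c\in u$. Let $\lambda_{u,c}$, $c\in u$, be its signed maximal minors, with $\lambda_{u,c}=1$ if $\ell=1$. Then
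\[
\mb b_u=\sum_{c\in u}\lambda_{u,c}\,\mb a_c\in\mc S_u
\]
vanishes in its first $\ell-1$ coordinates. Write $\bar\lambda_{u,c}$ for the constant term of $\lambda_{u,c}$. The next definition is modeled on self-stresses in rigidity theory \cite{Whiteley}.

\begin{definition}\rm
Let $\mc G$ be a set of users of a common size $\ell<q$. A \emph{stress} on $\mc G$ is a family of vectors $\omega_u\in\F^q$, $u\in\mc G$, such that
\begin{equation}\label{eq-stress}
\bar{\mb a}_c\cdot\omega_u=0\quad(c\in u\in\mc G),\qquad\sum_{u\in\mc G:\,c\in u}\bar\lambda_{u,c}\,\omega_u=0\quad(c\in\mc K).
\end{equation}
We call $\mc G$ \emph{admissible} if its only stress is zero.
\end{definition}

\begin{lemma}\label{lem-deliver}\rm
An admissible set of users of size $\ell$ can be served with load $(q-\ell)(q-\ell+1)/q$.
\end{lemma}
\begin{proof}
For $\mb y_c\in\mc O^q$ and $\beta_{u,c}\in\mc O$, consider the $\mc O$-linear map
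\begin{equation}\label{eq-Theta}
\Theta(\mb y,\beta)=\Big(\sum_{c\in u}(\lambda_{u,c}\,\mb y_c+\beta_{u,c}\,\mb a_c)\Big)_{u\in\mc G}\in(\mc O^q)^{\mc G}.
\end{equation}
The stresses are exactly the vectors orthogonal to the image of its constant term. So $\Theta$ is onto.

For each $v\in\mc G$, extend $\{\mb a_c:c\in v\}$ to a basis of $\mc O^q$ by vectors $\mb w_{v,i}$, $i\in[1:q-\ell]$. Given $v$ and $i$, choose $(\mb y,\beta)$ whose image is $\mb w_{v,i}$ at $v$ and zero elsewhere. Put $D_{v,i}=\sum_{c,j}\mb y_c(j)\,\partial/\partial z_{c,j}$. Then $D_{v,i}\mb a_c=\mb y_c$, and the product rule gives
\begin{equation}\label{eq-align}
D_{v,i}\mb b_v\in\mb w_{v,i}+\mc S_v,\qquad D_{v,i}\mb b_u\in\mc S_u\quad(u\in\mc G,\ u\ne v).
\end{equation}
For each $i$, the server sends the last $q-\ell+1$ coordinates of $X_i=\sum_{v\in\mc G}D_{v,i}W_{d_v}$. These determine $\mb b_u\cdot X_i$, so user $u$ can compute
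\[
\sum_{v\in\mc G}D_{v,i}(\mb b_u\cdot W_{d_v})-\mb b_u\cdot X_i=\sum_{v\in\mc G}(D_{v,i}\mb b_u)\cdot W_{d_v}.
\]
By \eqref{eq-align}, this is $\mb w_{u,i}\cdot W_{d_u}$ plus terms that $u$ knows. Hence $u$ obtains the products of $W_{d_u}$ with a basis.
\end{proof}

The load in Lemma \ref{lem-deliver} does not depend on $|\mc G|$, so large admissible sets are desirable. Appendix \ref{app-adm} proves the following.

\begin{lemma}\label{lem-adm}\rm
The field and the vectors $\bar{\mb a}_c$ can be chosen so that both statements hold.
\begin{itemize}
\item[(a)] Every class in Lemma \ref{lem-class} with $\ell<q$ is admissible.
\item[(b)] Let $\ell\in\{2,3\}$ with $\ell<q$. Put $m=q-2$ if $\ell=2$, and $m=\lfloor q/2\rfloor-1$ if $\ell=3$. There is a list of $n_\ell K$ admissible sets covering each user of size $\ell$ at least $(1+1/m-o(1))K$ times, where $q$ is fixed and $K_1,K_2\to\infty$.
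\end{itemize}
\end{lemma}

Suppose that a list of $J$ admissible sets covers every user of size $\ell$ at least $J'$ times. Split each file into $J'$ subfiles, all placed as above, and let each set deliver one further subfile to each of its members. The load is $J/J'$ times that of Lemma \ref{lem-deliver}. Part (a) gives $J/J'=n_\ell$, and part (b) gives $J/J'\le n_\ell\frac m{m+1}+o(1)$. We have proved the following.

\begin{theorem}[Scheme D]\label{th-D}\rm
For $\mu=1/q$ with $q\in[1:K]$, coded placement achieves the load
\begin{equation}\label{eq-RD}
R_{\rm D}=\frac1q\sum_{\ell=1}^4n_\ell\,(q-\ell)^+(q-\ell+1).
\end{equation}
If $q\ge3$ is fixed and $K_1,K_2\to\infty$, the terms $\ell=2$ and $\ell=3$ can further be multiplied by $\frac{q-2}{q-1}+o(1)$ and $\frac{q-2}q+o(1)$ respectively.
\end{theorem}

\subsection{Scheme E}
We now consider large caches. Put
\begin{equation}\label{eq-nu}
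\nu=\mu\ \text{ if }r<1\text{ and }\tfrac12\le\mu\le1,\qquad\nu=2\mu\ \text{ if }r=1\text{ and }\tfrac37\le\mu\le\tfrac12 .
\end{equation}
Call the users of the smallest size \emph{primary}. They have size one if $r<1$ and size two if $r=1$. Every other user contains two primary users. By continuity we may assume that $\nu=h/q<1$ with integers $h,q$ and $h$ even. Put $k=q-h$, so that $2k\le q$.

\textbf{The placement phase:} Take a Vandermonde matrix over a large field $\F$, with $q$ rows and sufficiently many distinct nonzero evaluation points. Give each primary user $u$ its own $k$ columns. Their bottom $k\times k$ block is invertible, so column operations bring them to the form $\left[\begin{smallmatrix}\bar\Gamma_u\\ \mb I_k\end{smallmatrix}\right]$. Add a separate variable $z_{u,i,j}$ to each entry $(i,j)$ of $\bar\Gamma_u$ to obtain $\Gamma_u\in\mc O^{h\times k}$. Define
\[
\mb P_u=[\,\mb I_h\ \ -\Gamma_u\,],\qquad\mc V_u=\ker\mb P_u=\text{the column span of }\left[\begin{smallmatrix}\Gamma_u\\ \mb I_k\end{smallmatrix}\right].
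\]
Each file $W$ consists of $h$ vectors $W^{(1)},\ldots,W^{(h)}\in\mc O^q$. We arrange that each primary user $u$ knows $\mb P_uW^{(i)}$ for all files and all $i$.
\begin{itemize}
\item If $r<1$, the single node of $u$ stores these vectors. The memory ratio is $h/q=\mu$.
\item If $r=1$, put $k'=h/2-3k$, which is nonnegative because $\mu\ge3/7$. Give each node $c$ its own $k'$ further Vandermonde columns. Let $\mc N_c$ be spanned by these columns and the modules $\mc V_u$ of the four primary users containing $c$. Node $c$ stores every $W^{(i)}$ modulo $\mc N_c$.

For a primary user $u=\{c,c'\}$, exactly seven primary users contain $c$ or $c'$. So $\mc N_c$ and $\mc N_{c'}$ have $7k+2k'=q$ generators in all. Their constant terms are independent by the Vandermonde property, so they form a basis of $\mc O^q$. Hence $\mc O^q/\mc N_c$ is free of rank $3k+k'=h/2$, and the memory ratio is $h/(2q)=\mu$. Also $\mc N_c\cap\mc N_{c'}=\mc V_u$, so $u$ knows $\mb P_uW^{(i)}$.
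\end{itemize}
Since $2k\le q$, the Vandermonde property also gives $\mc V_u\cap\mc V_v=0$ for distinct primary users $u,v$. Thus every user that is not primary knows the library.

\textbf{The delivery phase:} Write $\partial_{v,i,j}=\partial/\partial z_{v,i,j}$. For each $j\in[1:k]$, the server sends
\[
X_j=\sum_{v\text{ primary}}\ \sum_{i=1}^h\partial_{v,i,j}W^{(i)}_{d_v}\in\mc O^q .
\]
The load is $k/h=(1-\nu)/\nu$. A primary user $u$ computes
\[
\mb P_uX_j-\sum_{v,i}\partial_{v,i,j}\big(\mb P_uW_{d_v}^{(i)}\big)=-\sum_{v,i}(\partial_{v,i,j}\mb P_u)W^{(i)}_{d_v}.
\]
Only $v=u$ contributes to the right side, whose $i$th entry is coordinate $h+j$ of $W^{(i)}_{d_u}$. So $u$ learns the last $k$ coordinates of each $W^{(i)}_{d_u}$, and $\mb P_uW^{(i)}_{d_u}$ gives the others.

\begin{theorem}[Scheme E]\label{th-E}\rm
In both ranges of \eqref{eq-nu},
\[
\frac{1-\nu}{\nu+K^{-1/2}}\le R^*\le\frac{1-\nu}{\nu}.
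\]
Hence, for fixed $\mu$ and $K\to\infty$, the optimal load tends to $1/\mu-1$ if $r<1$ and $\mu\ge1/2$, and to $(1/(2\mu)-1)^+$ if $r=1$ and $\mu\ge3/7$.
\end{theorem}
\begin{proof}
It remains to prove the lower bound. Keep only $J=\lceil\sqrt K\,\rceil$ primary users. Each reads at most $\nu N$ files, so any UDN scheme gives a shared-link scheme for them. Let $j=\lceil J\nu\rceil\ge J/2$ and $\varphi(\nu)=(1-\nu)/(\nu+1/J)$.

If $j=J$, the single-user cut-set bound gives $R^*\ge1-\nu\ge\varphi(\nu)$. Otherwise we apply Lemma \ref{lem-YMA}. Its condition holds because $\beta\le J-j\le J/2$, and because $N-1\ge J^2/2$ gives $\alpha\ge J$. The linear bound in the lemma agrees with the convex function $\varphi$ at $(j-1)/J$ and at $j/J$. So again $R^*\ge\varphi(\nu)$.
\end{proof}

\begin{remark}\rm
At $t=K-2$, which Theorem \ref{th-C} does not improve, $R_{\rm B}=(n_1K+2)/\binom K2$, while Theorem \ref{th-E} gives the smaller load $2n_1/(K-2)$. Also, for $r=1$ and integer $t$ with $K/2\le t\le K-2$, we have $R^*=0<R_{\rm B}$. So for $r=1$ the gap stated in \cite{CXZW} does not extend to the optimum of the UDN.
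\end{remark}

\section{Performance analyses}
\label{sec-perf}
\subsection{The Gap to the Optimal Load}
Our converse for general $\mu$ adapts the successive decoding bound of \cite{YMA2} to users that share nodes.

\begin{lemma}\label{lem-converse}\rm
Let $u_1,\ldots,u_s$ be distinct users, and put $m_i=|u_1\cup\cdots\cup u_i|$. Then $(1+s/N)R^*\ge\sum_{i=1}^s(1-m_i\mu)$.
\end{lemma}
\begin{proof}
Let $Z_{(i)}$ be the contents of the nodes in $u_1\cup\cdots\cup u_i$, and let the users request distinct files $d_1,\ldots,d_s$. Decoding these files one at a time gives, as in \cite[Lemma 2]{YMA2},
\[
R\ge\sum_{i=1}^sH(W_{d_i}\mid Z_{(i)},W_{d_1},\ldots,W_{d_{i-1}}).
\]
The conditioning in term $i$ is a function of $Z_{(i)}$ and one broadcast, so its entropy is at most $m_iM+R$. Therefore, for fixed $d_1,\ldots,d_{i-1}$, the sum of term $i$ over the at most $N$ choices of $d_i$ is at least $N-m_iM-R$. Averaging over all distinct demands gives $R\ge\sum_i(1-m_i\mu-R/N)$.
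\end{proof}

Let $\bar R$ be the load obtained by memory sharing among Scheme C, both versions of Scheme D, and the point $(M,R)=(0,U)$. Appendix \ref{app-gap} applies Lemma \ref{lem-converse} to the users inside a growing rectangle and proves the following.

\begin{theorem}\label{th-gap}\rm
For all $K_1,K_2\ge3$, $\frac{\sqrt2}{2}\le r\le1$, $N\ge U$ and $0\le M\le N$, we have $\bar R\le6R^*$. If $\mu>0$ is fixed and $K_1,K_2\to\infty$, then $\bar R\le(3+o(1))R^*$.
\end{theorem}

\subsection{The Limits of Uncoded Placement}
We next ask when the load of Scheme E can be reached without coding in the caches. For a finite set $\mc A\subset\mathbb Z^2$, let
\[
Q_{\mc A}(p)=\sum_{\mc I\subseteq\mc A,\ \mc I\text{ independent}}(-p)^{|\mc I|},
\]
where a set is independent if no two of its points are adjacent. Let $p_c$ be the supremum of those $p$ for which every $Q_{\mc A}$ is positive on $[0,p]$. This is Shearer's threshold for the Lov\'asz local lemma on $\mathbb Z^2$. It satisfies $27/256\le p_c\le1/4$ \cite{Shearer,SS}, and its numerical estimate is $0.11934$ \cite{Todo}.

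\begin{theorem}\label{th-uncoded}\rm
Let $K_1,K_2\to\infty$ with $N\ge U$.
\begin{itemize}
\item[(a)] Let $r<1$ and fix $0<\mu<1$. If $\mu\ge1-p_c$, then $R^*_{\rm u}\to(1-\mu)/\mu$. If $\mu<1-p_c$, then $\liminf R^*_{\rm u}>(1-\mu)/\mu$.
\item[(b)] For every $r$, if $t$ is a positive integer and $t/K\to0$, then $R_{\rm C}/R^*_{\rm u}\to1$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app-uncoded}. The placement in (a) is drawn from Shearer's measure \cite{Shearer}, which is the one-dependent hard-core process of \cite{HL}. Part (b) uses the shared-cache argument of \cite{PUE}, and its proof applies equally to Schemes A and B.

\subsection{Numerical Results}
Table \ref{tab-loads} lists limiting loads. The coded placement row uses Theorem \ref{th-D} for $\mu<1/2$ and Theorem \ref{th-E} otherwise. The lower bound is \eqref{eq-L} of Appendix \ref{app-gap} for $\mu<1/2$ and Theorem \ref{th-E} otherwise. Most of the gain over Scheme B comes from coded placement, which divides the load by more than $4$ at $\mu=1/3$.

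\begin{table}[ht]
\centering
\caption{Loads for $\frac{\sqrt2}{2}<r<1$ as $K_1,K_2\to\infty$}
\label{tab-loads}
\begin{tabular}{lccccc}
\toprule
$\mu$&$1/6$&$1/4$&$1/3$&$1/2$&$3/4$\\
\midrule
Scheme A \cite{CXZW}&40&24&16&8&2.67\\
Scheme B \cite{CXZW}&35.83&19.12&11.00&3.80&0.64\\
Scheme C (uncoded placement)&30.12&15.52&8.81&3.13&0.59\\
Schemes D and E (coded placement)&16.67&6&2.67&1&0.33\\
Lower bound on $R^*$&6.5&2.5&1.33&1&0.33\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec-conclusion}
We reduced the load of the 2D caching-aided UDN under both uncoded and coded placement. For $N\ge U$, the optimal load is now known within a factor of $6$ on every grid. On large grids it is known asymptotically for $\mu\ge1/2$, and for $\mu\ge3/7$ when $r=1$. Its exact limit for smaller caches remains open. For fixed $\mu$, our schemes need a number of packets that is exponential in $K$, as does the MN placement, and we have not tried to reduce it.

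\appendices
\section{The proof of Lemma \ref{lem-class}}
\label{app-class}
Property (b) says that no nonzero vector in the kernel of $\mb A$ vanishes on a user. Property (c) says that no nonzero vector in the left kernel vanishes on all users containing a given node.

For $\ell=1$, take the identity matrix. For $\ell=2$, the users are the edges of the Cartesian product of two cycles. By Kotzig's theorem \cite{Kotzig}, these edges split into two Hamiltonian cycles, which we take as the classes. Orient each cycle and take its signed incidence matrix. Both kernels consist of the constant vectors, so (a)--(c) hold over any field.

For $\ell=3,4$, a class consists of the translates $g+\mc Q$ of one shape. After reflections, $\mc Q$ is $\{(0,0),(1,0),(0,1)\}$ or $\{0,1\}^2$. We first work over $\mathbb C$. Put $\zeta=e^{2\pi i/K_1}$ and $\eta=e^{2\pi i/K_2}$. We construct a polynomial $P(x,y)=\sum_{s\in\mc Q}P_sx^{s_1}y^{s_2}$ with exactly $\ell-1$ zeros satisfying $x^{K_1}=y^{K_2}=1$.
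\begin{itemize}
\item For $\ell=3$, let $P=y-1-\kappa(x-1)$ with $\kappa=(\eta^{-1}-1)/(\zeta-1)$. Since $K_1,K_2\ge3$, we have $\kappa\ne0,1$. The map $x\mapsto1+\kappa(x-1)$ sends the unit circle to a circle with a different center, and the two circles meet in at most two points. So the zeros are exactly $(1,1)$ and $(\zeta,\eta^{-1})$.
\item For $\ell=4$, let $\psi$ be the M\"obius map sending $\zeta^{-1},1,\zeta$ to $1,\eta,\eta^{-1}$ respectively. Obtain $P$ from $y-\psi(x)$ by clearing the denominator. The map $\psi$ is a homeomorphism of the unit circle. All other $K_1$th roots of unity lie on the open arc between $\zeta$ and $\zeta^{-1}$ that avoids $1$. Its image is the open arc between $\eta^{-1}$ and $1$ that avoids $\eta$, and this arc contains no $K_2$th root of unity. So there are exactly three zeros.
\end{itemize}
Each zero $(x_j,y_j)$ defines a character $\chi_j(g)=x_j^{g_1}y_j^{g_2}$ of $\mc K$. The restrictions of these characters to $\mc Q$ are independent. For $\ell=3$ this holds because $x_1\ne x_2$. For $\ell=4$, the polynomial $(x-x_1)(y-y_2)$ vanishes at the first two zeros but not at the third, and likewise for the other orderings.

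Set $\mb A_{g+\mc Q,\,g+s}=P_s$ for $s\in\mc Q$, and set all other entries to zero. Characters diagonalize this matrix. Its kernel is spanned by the $\chi_j$ and its left kernel by the $\chi_j^{-1}$, which proves (a). If $\sum_j\alpha_j\chi_j$ vanishes on $g+\mc Q$, then $\sum_j\alpha_j\chi_j(g)\chi_j$ vanishes on $\mc Q$, so all $\alpha_j=0$. This proves (b). The users containing $c$ are those with $g\in c-\mc Q$, and $\chi_j^{-1}(c-s)=\chi_j^{-1}(c)\chi_j(s)$, so (c) follows in the same way.

Finally, clear denominators so that all entries lie in $\mathbb Z[\zeta,\eta]$. Properties (a)--(c) follow from the vanishing of certain minors and the nonvanishing of finitely many others. They survive reduction modulo a maximal ideal containing none of the latter, and the quotient is a finite field.\hfill$\square$

\section{The proof of Lemma \ref{lem-adm}}
\label{app-adm}
We require that any $q$ of the $\bar{\mb a}_c$ be independent, that every $\bar\lambda_{u,c}$ be nonzero, and that every class with $\ell<q$ be admissible. Each requirement is a full-rank condition on a matrix whose entries are polynomials in the $\bar{\mb a}_c$. For admissibility, this matrix is the constant term of \eqref{eq-Theta}. If each requirement can be met separately, then all can be met together over a large finite extension of $\F$. The first two can clearly be met.

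\emph{Part (a).} Fix a class with matrix $\mb A$. Since $q\le K$, there is a $K\times q$ matrix of rank $q$ whose first $\ell-1$ columns form a basis of $\ker\mb A$. Take the $\bar{\mb a}_c$ to be its rows. By Lemma \ref{lem-class}(b), those $\ell-1$ columns remain independent on each user $u$ of the class. So $(\bar\lambda_{u,c})_{c\in u}$ is nonzero and spans their annihilator on $u$. Row $u$ of $\mb A$ lies in this annihilator and is nonzero by Lemma \ref{lem-class}(c). Hence $\bar\lambda_{u,c}=\kappa_u\mb A_{u,c}$ with $\kappa_u\ne0$.

Let $\omega$ be a stress and fix a node $c$. By \eqref{eq-stress}, the vector $(\kappa_u\,\bar{\mb a}_c\cdot\omega_u)_u$ lies in the left kernel of $\mb A$ and vanishes on the users containing $c$. It is therefore zero. This holds for every $c$, and the $\bar{\mb a}_c$ span $\F^q$, so $\omega=0$.

\emph{Part (b).} For $\ell=2$ and $\ell=3$ respectively, define the users
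\begin{align*}
\mathrm{link}(x,y)&=\{(x,y-1),(x,y)\}&&\text{and}&&\{(x-1,y-1),(x,y-1),(x,y)\},\\
\mathrm{anchor}(x,y)&=\{(x,y),(x-1,y)\}&&\text{and}&&\{(x,y),(x-1,y),(x-1,y+1)\}.
\end{align*}
For $x\in[1:K_1-1]$ and $1\le i\le\lfloor(K_2-2)/m\rfloor$, \emph{segment} $(x,i)$ consists of the $m$ users $\mathrm{link}(x,y)$ with $(i-1)m<y\le im$, followed by $\mathrm{anchor}(x,im)$. Let $\mc G$ be the union of all segments.

Suppose that $\mc G$ has a nonzero stress. Take the lexicographically last segment $(x,i)$ on which it does not vanish. Each node $(x,y)$ with $(i-1)m<y\le im$ belongs to no user of an earlier segment, and to exactly two users of this segment. These two are consecutive, and each consecutive pair arises in this way. Since all $\bar\lambda_{u,c}\ne0$, the second condition in \eqref{eq-stress} shows that the $m+1$ vectors $\omega_u$ of the segment are nonzero multiples of one another. By the first condition they are orthogonal to $\bar{\mb a}_c$ for every node $c$ that the segment touches. There are $m+2=q$ such nodes if $\ell=2$, and $2m+3\ge q$ if $\ell=3$. So the vectors are zero, a contradiction.

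Thus $\mc G$ is admissible. The same argument applies to its translates and reflections, and to the set $\mc G'$ built with rows and columns exchanged. Both $\mc G$ and $\mc G'$ have $(1-o(1))K$ links and $(1/m-o(1))K$ anchors. For $\ell=2$, take the $2K$ translates of $\mc G$ and $\mc G'$. For $\ell=3$, the translations and the two coordinate reflections generate a group of order $4K$ that is simply transitive on the users of size three, and we take the $4K$ images of $\mc G$. In both cases every user is covered $(1+1/m-o(1))K$ times.\hfill$\square$

\section{The proof of Theorem \ref{th-gap}}
\label{app-gap}
\subsection{The Lower Bound}
Order the nodes starting with $(0,0),(0,1),(1,0),(1,1),(2,0),(2,1)$. Then enlarge this rectangle by one row or column at a time, beginning with a column, until the grid is filled. Each new line has at least three nodes. List its interior nodes consecutively and then its two ends.

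Let $e'(j)$ count the users of size at least two inside the first $j$ nodes, ignoring those that wrap around.
\begin{itemize}
\item If $r>\frac{\sqrt2}{2}$, the first six values are $0,1,3,9,11,17$. In a new line, the first node adds $3$, each further interior node adds $7$, and each end adds $6$. So $e'(j)\ge5j-13$ at the end of each line, and $e'(j)\ge5j-15$ for all $j\ge6$.
\item If $r=\frac{\sqrt2}{2}$, the first six values are $0,1,2,4,5,7$. In a new line, the first node adds $1$ and each other node adds $2$. So $e'(j)\ge\max\{j-1,(4j-6)/3\}$.
\end{itemize}
Put $e(0)=0$, $e(j)=n_1j+e'(j)$ for $0<j<K$, and $e(K)=U$. Let $s=e(j_0)$, where $j_0\le K$ is the largest index with $j_0\mu<1$. Lemma \ref{lem-converse} gives
\begin{equation}\label{eq-L}
\Big(1+\frac sN\Big)R^*\ge L(\mu):=\sum_{j=1}^K\big(e(j)-e(j-1)\big)(1-j\mu)^+ .
\end{equation}
A set of $j$ nodes contains at most $j$ translates of each shape. Hence $s\le nj_0$ and $s/N\le\min\{1,1/t\}$.

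The function $L$ is linear on $[0,1/K]$ and between consecutive points $1/q$. For $q\in[1:K]$,
\[
qL(1/q)=n_1\binom q2+S(q),\qquad S(q):=\sum_{j=1}^{q-1}e'(j).
\]
By memory sharing, a bound $\bar R\le CL$ at two consecutive points $1/q$ also holds between them.

The users of size one contribute $2n_1\binom q2$ to $qR_{\rm D}$. For $r>\frac{\sqrt2}{2}$, let $f(q)$ be the contribution of the other users in \eqref{eq-RD}, and let $g(q)$ be its limit after the refinement in Theorem \ref{th-D}. Both vanish for $q\le2$, and $g(q)=7q^2-43q+84-48/q$ for $q\ge3$. The first values are
\[
\begin{array}{c|cccccccc}
q&3&4&5&6&7&8&9&10\\\hline
e'(q-1)&1&3&9&11&17&20&26&32\\
S(q)&1&4&13&24&41&61&87&119\\
f(q)&4&20&50&94&152&224&310&410\\
\lceil g(q)\rceil&2&12&35&70&120&182&259&350
\end{array}
\]

\subsection{The Factor $3+o(1)$}
For fixed $\mu>0$ we have $s/N\to0$. It therefore suffices to show that the refined contribution of the users of size at least two is at most $3S(q)$. If $r=\frac{\sqrt2}{2}$ and $q\ge2$, this contribution is $2(q-2)^2=\sum_{j=2}^{q-1}(4j-6)\le3S(q)$. If $r>\frac{\sqrt2}{2}$, the table gives $g(q)\le3S(q)$ for $q\le10$. For $q\ge10$,
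\[
g(q+1)-g(q)=14q-36+\frac{48}{q(q+1)}\le15q-45\le3e'(q),
\]
and induction completes the proof.

\subsection{The Factor $6$}
\emph{Case 1: $r=\frac{\sqrt2}{2}$ and $\mu\ge1/K$.} Here $qR_{\rm D}=(q-1)(3q-4)$ and $qL(1/q)\ge(q-1)^2$. So $\bar R\le3L\le6R^*$.

\emph{Case 2: $r>\frac{\sqrt2}{2}$ and $\mu\ge1/9$.} Since $N\ge9n$, we have $s\le8n_1+26\le N/2$. By the table, $R_{\rm D}\le4L$ at each $q\le9$, except when $r=1$ and $q=4$, where $R_{\rm D}=5L$. This gives $\bar R\le4\cdot\frac32R^*$ unless $r=1$ and $\mu\ge1/5$. In that remaining range $s\le9\le N/7$, so $\bar R\le5\cdot\frac87R^*$.

\emph{Case 3: $r>\frac{\sqrt2}{2}$ and $1/K\le\mu\le1/9$.} For $\tau\in\{\lfloor t\rfloor,\lceil t\rceil\}$,
\[
\frac{\binom{K-\ell+1}{\tau+1}}{\binom K\tau}\le\frac{K-\tau}{\tau+1}\Big(1-\frac{\tau+1}K\Big)^{\ell-1}\le\frac K{\tau+1}(1-\mu)^{\ell-1}.
\]
Between consecutive positive integers, the chord of $1/(x+1)$ is at most $25/24$ times the function. Memory sharing in Scheme C thus gives
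\[
\mu\bar R\le\frac{25}{24}\cdot\frac t{t+1}\,(n_1+7-13\mu+7\mu^2).
\]
The table and the bound $e'(j)\ge5j-15\ge4j-8$ for $j\ge7$ give $S(q)\ge2(q-2)(q-3)$ for $q\ge3$. Hence
\[
L(\mu)\ge\frac1\mu\Big(\frac{n_1(1-\mu)}2+2(1-2\mu)(1-3\mu)\Big)
\]
at the points $\mu=1/q$ of our range. The right side is convex, so this also holds between them. For $\mu\le1/9$ we have $4-42\mu+59\mu^2\ge0$, that is, $7-13\mu+7\mu^2\le11(1-2\mu)(1-3\mu)$. We also have $1\le\frac{11}4(1-\mu)$. Therefore
\[
\bar R\le\frac{25}{24}\cdot\frac{11}2\cdot\frac t{t+1}L\le\frac{6t}{t+1}L\le6R^*,
\]
where the last step uses $s/N\le1/t$.

\emph{Case 4: $\mu\le1/K$.} Cases 1 and 3 give $\bar R\le3L$ at $t=1$, and $\bar R=L=U$ at $t=0$. So $\bar R\le3L\le6R^*$ on the whole interval.\hfill$\square$

\section{The proof of Theorem \ref{th-uncoded}}
\label{app-uncoded}
Put $\epsilon=1-\mu$ and $\rho=\epsilon/\mu$. For a set $\mc I$ of nodes, let $\mc I^+$ be $\mc I$ together with all nodes adjacent to it. We write $c$ also for the user $\{c\}$.

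\subsection{Achievability in Part (a)}
Let $0<p<p_c$, and let $\mc B$ be a $(K_1-1)\times(K_2-1)$ rectangle. For independent $\mc I\subseteq\mc B$, put
\[
\pi(\mc I)=p^{|\mc I|}Q_{\mc B\setminus\mc I^+}(p)>0 .
\]
By inclusion--exclusion, $\pi$ is the probability distribution on independent sets with $\sum_{\mc I\supseteq\mc J}\pi(\mc I)=p^{|\mc J|}$ for every independent $\mc J$. In particular, its marginal on a subset of $\mc B$ is given by the same formula for that subset.

Split each file $W$ into subfiles $W_{\mc I}$ of size $\pi(\mc I)$, and store $W_{\mc I}$ at every node outside $\mc I$. Any two adjacent nodes then hold the library, and so does any node outside $\mc B$. Only the users $c\in\mc B$ need the server.

For $c\in\mc B\setminus\mc I$, put $\mc I[c]=(\mc I\setminus\{c\}^+)+c$. For each independent $\mc I$, the server sends a signal of size $\frac p{1-p}\pi(\mc I)$. It is the XOR, over $c\in\mc B\setminus\mc I$, of a new piece of $W_{d_c,\mc I[c]}$. Each such user $c$ knows the other pieces, because $c\notin\mc I[c']$ for $c'\ne c$.

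Fix an independent set $\mc J\ni c$. The sets $\mc I$ with $\mc I\setminus\{c\}^+=\mc J\setminus\{c\}$ have total probability $p^{|\mc J|-1}Q_{\mc B\setminus\mc J^+}(p)=\pi(\mc J)/p$. The only one of them that contains $c$ is $\mc J$. So the pieces of $W_{d_c,\mc J}$ have total size $\frac p{1-p}(1/p-1)\pi(\mc J)=\pi(\mc J)$, and the whole subfile is delivered.

The load is $p/(1-p)$. Sharing equally among the $K$ translates of $\mc B$ makes every memory ratio $1-p|\mc B|/K$. If $\epsilon<p_c$, take $p=\epsilon K/|\mc B|\to\epsilon$ to get $\limsup R^*_{\rm u}\le\rho$. The function $\limsup R^*_{\rm u}$ is finite and convex in $\mu\in(0,1)$, hence continuous, so the bound extends to $\epsilon=p_c$. Theorem \ref{th-E} gives the matching lower bound.

\subsection{Tools for the Converses}
Take any scheme with uncoded placement. By filling unused memory and sharing among all permutations of the files, we may assume that every node is full and every file is split in the same proportions. Let $\mc T$ be the random set of nodes storing a uniformly chosen bit of a file.

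Fix distinct demands, and let $(u,\mc T)$ denote the part of $W_{d_u}$ stored exactly at $\mc T$. For a set $\mc E$ of such parts, let $\phi(\mc E)$ be the entropy of $X$ given all of the library except $\mc E$. Since the parts are independent, $\phi$ is monotone and submodular. It is at most $R$, and adding parts to $\mc E$ increases it by at most their total size.

Let $\Psi$ be a set of users, let $u\notin\Psi$, and let $\mc F$ be an event on which $\mc T\cap u=\emptyset$. User $u$ decodes from $X$ and parts outside $\mc F$, so
\begin{equation}\label{eq-decode}
\phi\big((\Psi+u)\times\mc F\big)=\Pr(\mc F)+\phi(\Psi\times\mc F).
\end{equation}
Alternately shrinking $\mc F$ and applying \eqref{eq-decode} gives the acyclic bound of \cite{WTP}: for distinct users $u_1,u_2,\ldots\in\Psi$ and any event $\mc F$,
\begin{equation}\label{eq-acyclic}
\phi(\Psi\times\mc F)\ge\sum_i\Pr\big(\mc F,\ \mc T\cap(u_1\cup\cdots\cup u_i)=\emptyset\big).
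\end{equation}

\subsection{The Converse in Part (a)}
Suppose that a sequence of schemes with $K_1,K_2\to\infty$ has memory ratio $\mu+o(1)$ and load at most $\rho+o(1)$. We show that $\epsilon\le p_c$. Fix a finite connected set $\mc B\subset\mathbb Z^2$, regarded as part of every large grid. Let $\Phi$ be the set of users of size one outside $\mc B$.

\emph{Step 1: a lower bound from the users in $\Phi$.} Put $Y=(|\Phi\cap\mc T|+1)/(|\Phi|+1)$. Averaging \eqref{eq-acyclic} over the orders of $\Phi$ gives
\[
\phi(\Phi\times\mc F)\ge\mathbb E\big[1_{\mc F}\,(1/Y-1)\big].
\]
In particular $\mathbb E[1/Y]\le1/\mu+o(1)$, while $\mathbb EY\to\mu$. Hence $\mathbb E[(Y-\mu)^2/Y]=\mathbb EY-2\mu+\mu^2\mathbb E[1/Y]\to0$. The Cauchy--Schwarz inequality then gives $\mathbb E|1/Y-1/\mu|\to0$.

From now on, all events depend only on $\mc T\cap\mc B$, and $\Psi$ consists of $\Phi$ and some users contained in $\mc B$. Only finitely many probabilities and values of $\phi$ occur below. We pass to a subsequence along which they converge, and keep the same notation for the limits. Then
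\[
\rho\Pr(\mc F)\le\phi(\Psi\times\mc F)\le\rho .
\]

\emph{Step 2: tight events.} Call $\mc F$ \emph{$\Psi$-tight} if $\phi(\Psi\times\mc F)=\rho\Pr(\mc F)$. By submodularity, unions and intersections of $\Psi$-tight events are $\Psi$-tight. Let $\mc H_c$ be the event $c\notin\mc T$, which has probability $\epsilon$. If $c\in\mc B$ and $c\notin\Psi$, then \eqref{eq-decode} gives $\phi(\Psi\times\mc H_c)\le\rho-\epsilon=\rho\epsilon$. So $\mc H_c$ is $\Psi$-tight.

Let $u=\{c,c'\}\subseteq\mc B$ be a user of size two. Then $\mc F=\mc H_c\cap\mc H_{c'}$ is both $\Phi$-tight and $(\Phi+u)$-tight. By \eqref{eq-decode},
\begin{equation}\label{eq-hardcore}
\Pr(\mc H_c\cap\mc H_{c'})=0 .
\end{equation}

\emph{Step 3: a correlation inequality.} For $\mc A\subseteq\mc B$, put $\mc H_{\mc A}=\bigcup_{a\in\mc A}\mc H_a$ and $\theta(\mc A)=\Pr(\mc A\subseteq\mc T)=1-\Pr(\mc H_{\mc A})$. For $c\in\mc B\setminus\mc A$, let
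\[
\mc E_1=\Phi\times\mc H_{\mc A+c},\qquad\mc E_2=(\Phi+c)\times\mc H_{\mc A}.
\]
Tightness gives $\phi(\mc E_2)=\phi(\mc E_1\cap\mc E_2)$. So submodularity gives $\phi(\mc E_1\cup\mc E_2)\le\phi(\mc E_1)=\rho\Pr(\mc H_{\mc A+c})$. The parts of $(\Phi+c)\times\mc H_c$ outside $\mc E_1\cup\mc E_2$ have total size $\Pr(\mc H_c\setminus\mc H_{\mc A})$. Therefore
\[
\rho=\epsilon+\rho\epsilon=\phi\big((\Phi+c)\times\mc H_c\big)\le\rho\big(1-\theta(\mc A+c)\big)+\theta(\mc A)-\theta(\mc A+c).
\]
This says that $\theta(\mc A+c)\le\mu\,\theta(\mc A)$, or equivalently $\Pr(c\notin\mc T,\ \mc A\subseteq\mc T)\ge\epsilon\,\theta(\mc A)$.

Apply this inequality to $\mc A'=\mc A\setminus\{c\}^+$. By \eqref{eq-hardcore}, when $c\notin\mc T$ all neighbors of $c$ in $\mc B$ lie in $\mc T$ almost surely. Thus
\begin{equation}\label{eq-theta}
\theta(\mc A)-\theta(\mc A+c)=\Pr(c\notin\mc T,\ \mc A'\subseteq\mc T)\ge\epsilon\,\theta(\mc A').
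\end{equation}

\emph{Step 4: comparison with $Q_{\mc A}$.} First, $\theta(\mc A)>0$ for every proper subset $\mc A$ of $\mc B$. A minimal counterexample would be nonempty and would have a neighbor $c\in\mc B\setminus\mc A$. Then \eqref{eq-theta} would make $\mc A'$ a smaller counterexample.

Fix $0\le p\le\epsilon$, and put $w(\mc A)=Q_{\mc A}(p)/\theta(\mc A)$ for proper subsets, so that $w(\emptyset)=1$. Following Shearer's induction \cite{Shearer}, we show that $w$ is nondecreasing under inclusion. Suppose that this holds for the subsets of $\mc A$, and let $\mc A+c$ be proper. Then $1\le w(\mc A')\le w(\mc A)$, and by \eqref{eq-theta},
\[
Q_{\mc A+c}(p)=Q_{\mc A}(p)-p\,Q_{\mc A'}(p)\ge w(\mc A)\big(\theta(\mc A)-\epsilon\,\theta(\mc A')\big)\ge w(\mc A)\,\theta(\mc A+c).
\]
This completes the induction. So $Q_{\mc A}>0$ on $[0,\epsilon]$ for every proper subset of $\mc B$. Since $\mc B$ was arbitrary, $\epsilon\le p_c$.

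\subsection{Part (b)}
Fix $b\ge2$ and take $B=\lfloor K_1/b\rfloor\lfloor K_2/b\rfloor$ disjoint $b\times b$ blocks. Each contains at least $n(b-1)^2$ users. Apply \eqref{eq-acyclic} to these users block by block, with the blocks in uniformly random order. A set $\mc T$ meets at most $|\mc T|$ blocks. So the expected number of initial blocks that avoid $\mc T$ is at least $(B+1)/(|\mc T|+1)-1$. Since $\mathbb E|\mc T|=t$, Jensen's inequality gives
\[
R^*_{\rm u}\ge n(b-1)^2\,\frac{B-t}{t+1}.
\]
We have $R_{\rm C}\le nK/(t+1)$, $B/K\to b^{-2}$ and $t/K\to0$. Hence $\limsup R_{\rm C}/R^*_{\rm u}\le b^2/(b-1)^2$. Letting $b\to\infty$ finishes the proof.\hfill$\square$

\end{document}
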